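# The memory cost of variance reduction with independent mini-batches, and the advantage of a fixed partition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately an average of $K$ losses can be minimized by a method that reads independent uniform mini-batches of size $B\le K/2$ and keeps $S$ bits between steps. Its computations are unrestricted. Suppose that the examples are i.i.d., the dimension is fixed, and the losses are uniformly strongly convex and smooth, with Lipschitz Hessians and bounded gradients at the origin. We prove that the smallest expected optimization error after $P\ge1$ epochs is asymptotically
$$\frac{\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma)}{2K\,\big(1+P/(1-B/K)\big)},$$
provided that $S\ge C\log K$ and $PS\min\{S,16^P\}=o(K)$. Here $\mathbf H$ is the population Hessian and $\boldsymbol\Sigma\neq0$ is the gradient covariance. A plain average of the sampled gradients attains this value, so variance reduction is impossible in this range. For the smooth Weston-Watkins support vector machine, we prove a non-asymptotic worst-case bound that holds for up to order $K/S$ epochs. In contrast, under the assumptions above and with suitable step-sizes, incremental Majorization-Minimization on a fixed partition reaches error $O(1/(KP^2))$ with $O(\log K)$ bits when $P=\lceil K^\tau\rceil$ and $0<\tau<1$.

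**Keywords:** Variance reduction · Memory lower bounds · Incremental minimization · Majorization-minimization · Support vector machine

## 1 Introduction

This paper concerns the training of a classifier on a dataset that does not fit in memory. There are two common ways to read such a dataset. A *stochastic* method draws an independent random mini-batch at each step. An *incremental* method splits the data into blocks once and visits them cyclically.

Stochastic gradient steps alone converge sublinearly. The standard remedies use one of two further resources. SAG, SAGA and MISO [15, 10, 17] keep a table with one entry per example. SVRG and SARAH [14, 19] interrupt the sampling to make a full pass over the data.

Camellini, Chouzenoux, Franchini, Pesquet and Porta [7] regard both remedies as too costly for large datasets. They train the Weston-Watkins support vector machine (SVM) [23] by an incremental Majorization-Minimization (MM) scheme, and they present its fixed partition as an advantage over stochastic MM schemes such as [8]. They support this choice by data access costs and by experiments.

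Our aim is to decide whether a fixed partition has an intrinsic advantage. This requires a lower bound for *every* stochastic method with limited memory, including methods that use curvature, sketches or compressed gradient tables. We prove such a bound, and it is sharp in its leading constant.

**Contributions.** Let $K$ be the number of examples, $P\ge1$ the number of epochs, and $S$ the number of bits kept between steps. Mini-batches are independent and uniform, of size at most $K/2$.

*(i)* For every data distribution and smooth strongly convex loss satisfying Assumption 1, we find the exact asymptotic error of the best stochastic method when $S\ge C\log K$ and $PS\min\{S,16^P\}=o(K)$ (Theorem 4.1). This range includes $S=o(\sqrt{K/P})$, and also $S=o(K)$ when $P$ is bounded. The error has order $1/(KP)$.

*(ii)* Under the same assumption, with single draws, an error of the form $C\kappa^P/K$ with $\kappa<1$ requires $\Omega(K)$ bits (Corollary 4.2). For each fixed $P$, one bit per example is enough.

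*(iii)* For the Weston-Watkins SVM with $n\le K$ features and the squared hinge or logistic loss, the worst-case expected squared gradient norm is $\Omega(\min\{1/(KP),\,n/(PS)^2\})$ as long as $PS\le K/7200$ (Theorem 4.3).

*(iv)* Under Assumption 1, with suitable step-sizes and $P=\lceil K^\tau\rceil$ for some $0<\tau<1$, the incremental scheme of [7] beats every stochastic method with $o(\sqrt{K/P})$ bits by a factor of order at least $P$ (Corollary 5.2).

**Related works.** Oracle lower bounds for finite sums [24] place no limit on memory, and they are compatible with linear convergence. Arjevani [3] showed that linear rates fail when the index of the sampled function is hidden; see also [4]. Our methods see the index and the whole example. The memory lower bounds of Marsden et al. [18] concern a first-order oracle in high dimension. Streaming lower bounds for SVMs and linear programs [2, 5] concern complete passes, which solve the strongly convex problems considered here at a linear rate.

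The closest works are in complexity theory. Raz and Zhan [22] introduced the random-query model, in which a program with $S$ bits of memory receives random coordinates of a $K$-bit input. They related it to coupon collecting and proved time-space trade-offs for zero-error computation. Dinur [11] treated bounded error, and showed that parity and majority need $K^2/S$ queries up to logarithmic factors. The threshold of $K/S$ epochs for exact computation is therefore due to them. Our contribution concerns the accuracy attainable *before* that threshold: its order, its exact constant, and its validity for every admissible distribution.

The constant in Theorem 4.1 is the one found by Polyak and Juditsky [21] for averaged stochastic gradient descent on an infinite stream of fresh data. In that setting, optimality follows from classical estimation theory. For a finite dataset it fails once enough memory is available, so a different argument is needed.

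Our proof follows the pattern of the van Trees inequality [12]. Its two one-step estimates are of a type used in estimation under communication constraints [1, 6], where the samples are independent given the parameter. Here the same examples recur. We handle this with a family of stopped likelihood ratios, each of which measures the evidence that one example is absent from the dataset.

Finally, the $1/P^2$ rate of incremental methods is classical [13], and our proof of Theorem 5.1 adapts the descent argument of [20] to a variable metric. Existing comparisons with random sampling, such as [16], take stochastic gradient descent as the competitor. Ours covers all methods within a memory budget.

Section 2 defines the problem and the two kinds of methods. Section 3 proves a general inequality on the estimation of sums. Section 4 applies it to stochastic training, and Section 5 treats incremental training. Section 6 concludes.

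## 2 Problem formulation

### 2.1 Finite sums and the Weston-Watkins loss

Let $\mathbb K=\{1,\dots,K\}$ and let $(\xi_k)_{k\in\mathbb K}$ be the training examples. We consider
$$\underset{\boldsymbol\theta\in\mathbb R^d}{\text{minimize}}\quad\Phi(\boldsymbol\theta)=\frac1K\sum_{k\in\mathbb K}\ell(\boldsymbol\theta;\xi_k).\tag{1}$$
In the Weston-Watkins model, an example $\xi=(\mathbf x,q^*)$ consists of a feature vector in $\mathbb R^n$ and a class in $\{1,\dots,Q\}$. The vector $\boldsymbol\theta$ collects the weights $\mathbf w_q\in\mathbb R^n$ and the offsets $b_q$, and
$$\ell(\boldsymbol\theta;\xi)=\sum_{q\ne q^*}\rho\big((\mathbf w_{q^*}-\mathbf w_q)^\top\mathbf x+b_{q^*}-b_q\big)+f(\boldsymbol\theta).\tag{2}$$
Here $f$ is a penalty. The function $\rho$ is the squared hinge loss $\max\{1-v,0\}^2$ or the logistic loss $\ln(1+e^{-v})$.

Our asymptotic results hold for general losses under the following conditions.

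**Assumption 1.**

1. The examples are i.i.d. Their law, the loss $\ell$ and the dimension $d$ do not depend on $K$.
2. There are positive constants $\mu,\beta,\beta',G$ such that, for every $\xi$, the Hessian of $\ell(\cdot;\xi)$ is $\beta'$-Lipschitz with eigenvalues in $[\mu,\beta]$, and $\|\nabla\ell(\mathbf 0;\xi)\|\le G$.
3. The covariance matrix $\boldsymbol\Sigma$ of $\nabla\ell(\boldsymbol\theta^\circ;\xi_1)$ is nonzero, where $\boldsymbol\theta^\circ$ minimizes $\mathbb E\,\ell(\cdot;\xi_1)$.

We write $\mathbf H=\mathbb E\,\nabla^2\ell(\boldsymbol\theta^\circ;\xi_1)$ and let $\hat{\boldsymbol\theta}$ be the minimizer of $\Phi$. The *optimization error* is
$$\mathcal E(\boldsymbol\theta)=\Phi(\boldsymbol\theta)-\Phi(\hat{\boldsymbol\theta}).$$
Under Assumption 1, implicit constants may depend on the loss, the law of the examples and $d$.

**Remark 1.** Condition 2 holds for (2) with the logistic loss, bounded features and
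$$f(\boldsymbol\theta)=\lambda\sum_{q,j}\sqrt{w_{q,j}^2+\delta^2}+\frac\eta2\|\boldsymbol\theta\|^2,\qquad\lambda\ge0,\quad\delta,\eta>0.$$
This is the hyperbolic penalty of [7] with two changes: it is weighted per example, and its quadratic part includes the offsets.

The following standard expansion is proved in the Appendix.

**Lemma 2.1.** *Under Assumption 1, set*
$$\mathbf r=\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ+\mathbf H^{-1}\nabla\Phi(\boldsymbol\theta^\circ),\qquad D=\|\nabla^2\Phi(\hat{\boldsymbol\theta})-\mathbf H\|.$$
*In $L^4$ norm, $\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ$ and $D$ are $O(K^{-1/2})$, and $\mathbf r$ is $O(K^{-1})$. Moreover,*
$$(\forall\mathbf y\in\mathbb R^d)\quad\Big|\mathcal E(\hat{\boldsymbol\theta}+\mathbf y)-\tfrac12\mathbf y^\top\mathbf H\mathbf y\Big|\le(D+\beta'\|\mathbf y\|)\|\mathbf y\|^2.\tag{3}$$

### 2.2 Methods with bounded memory

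**Definition 2.2.** *A method with memory $S$ has states $z_0,\dots,z_T\in\{0,1\}^S$, where $z_0$ is fixed. At step $t$ it receives a set $\mathbb B_t\subset\mathbb K$ and the indexed examples $(\xi_k)_{k\in\mathbb B_t}$. The state $z_t$ is an arbitrary measurable function of this input, of $t$, of $z_{t-1}$ and of fresh randomness. The output $\boldsymbol\theta^{\rm out}$ is a function of $z_T$.*

*The method is* stochastic *with batch size $B$ if the sets $\mathbb B_t$ are uniform among the subsets of size $B$, independently of each other and of the data. It is* incremental *if they run cyclically through a fixed partition of $\mathbb K$.*

Time and memory within a step are unlimited. The rules of the method may depend on $K$, on the loss and on the law of the data. The case $B=1$ is sampling with replacement. Random reshuffling is not stochastic in this sense, since its batches are dependent.

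A stochastic method runs for $P=TB/K$ epochs. Throughout, we assume
$$1\le B\le K/2,\qquad P\ge1,\qquad S\ge\log_2(K+1).$$
The next lemma reduces the number of steps to a constant per epoch.

**Lemma 2.3.** *Let $0<h\le1/2$. For every stochastic method there is another one, with the same memory and the same joint law of data and output, whose parameters satisfy*
$$B'\le\max\{B,hK\},\qquad T'B'\le TB+hK,\qquad T'\le3P/h.$$

*Proof.* If $B>hK$, keep the method. Otherwise let $j=\lfloor hK/B\rfloor$, $B'=jB$ and $T'=\lceil T/j\rceil$. Then $hK/2\le B'\le hK$, and the three inequalities follow.

Draw $j$ independent batches and complete their union, uniformly at random, to a set $U$ of size $B'$. By symmetry, $U$ is uniform. A method that receives $U$ can sample the $j$ batches from their conditional law given $U$. It can then execute $j$ original steps within one step. Unused batches in the last step are ignored. □

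## 3 Estimating a sum from independent mini-batches

In this section the examples are independent, but not necessarily identically distributed. We fix a stochastic method and denote the law of the whole experiment by $\mathbb P$.

Let $\mathbb P_k$ be the law obtained when every batch is instead uniform among the $B$-subsets of $\mathbb K\setminus\{k\}$. The law of the data and the rules of the method are unchanged. Under $\mathbb P_k$, the method never sees $\xi_k$.

Let $\mathcal F_t$ be generated by *all the examples* and by the states $z_0,\dots,z_t$. The batches themselves are not included. With $p=B/K$, define
$$\zeta_{t,k}=\frac{\mathbb 1\{k\notin\mathbb B_t\}}{1-p},\qquad R_{t,k}=\mathbb E[\zeta_{t,k}\mid\mathcal F_t],\qquad\Lambda_{t,k}=\prod_{i=1}^tR_{i,k},\qquad\Lambda_{0,k}=1.$$

**Proposition 3.1.** *Let $\nu=\dfrac{BK}{(K-B)(K-1)}$.*

*(i) The variable $\Lambda_{t,k}$ is the density of $\mathbb P_k$ with respect to $\mathbb P$ on $\mathcal F_t$. In particular, $(\Lambda_{t,k})_t$ is a martingale.*

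*(ii) For all bounded $\mathcal F_{t-1}$-measurable vectors $(\mathbf a_k)_{k\in\mathbb K}$,*
$$\mathbb E\Big[\Big\|\sum_k(R_{t,k}-1)\mathbf a_k\Big\|^2\,\Big|\,\mathcal F_{t-1}\Big]\le\nu\sum_k\|\mathbf a_k\|^2.$$

*(iii) We have $\displaystyle\sum_k\mathbb E\big[(R_{t,k}-1)^2\mid\mathcal F_{t-1}\big]\le3S$.*

*Proof.* We condition on $\mathcal F_{t-1}$ throughout. Under $\mathbb P$, the batch $\mathbb B_t$ is still uniform.

(i) Under $\mathbb P_k$, the batch has density $\zeta_{t,k}$ with respect to the uniform law. The update rule is the same under both laws. By Bayes' formula, the likelihood ratio of the new state is therefore $R_{t,k}$. The two laws agree on $\mathcal F_0$, so multiplying these ratios gives the claim.

(ii) Let $\bar{\mathbf a}$ be the mean of the vectors $\mathbf a_k$. The variance formula for sampling without replacement gives
$$\mathbb E\Big\|\sum_k(\zeta_{t,k}-1)\mathbf a_k\Big\|^2=\frac1{(1-p)^2}\,\frac{B(K-B)}{K(K-1)}\sum_k\|\mathbf a_k-\bar{\mathbf a}\|^2\le\nu\sum_k\|\mathbf a_k\|^2.$$
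Taking the conditional expectation given $z_t$ can only decrease the second moment.

(iii) Let $I_k=\mathbb 1\{k\in\mathbb B_t\}$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, both in nats, and let $\mathsf h$ be the binary entropy function. We use subadditivity of entropy and the bound $\ln\binom KB\ge K\mathsf h(p)-\ln(K+1)$ [9]. They give
$$\begin{aligned}\sum_k\mathsf I(I_k;z_t)&\le K\mathsf h(p)-\mathsf H(\mathbb B_t\mid z_t)\\&\le K\mathsf h(p)-\ln\binom KB+\mathsf H(z_t)\le\ln(K+1)+S\ln2.\end{aligned}$$
Now $R_{t,k}-1=(p-\mathbb E[I_k\mid z_t])/(1-p)$. By Pinsker's inequality,
$$\mathbb E(R_{t,k}-1)^2\le\frac{\mathsf I(I_k;z_t)}{2(1-p)^2}\le2\,\mathsf I(I_k;z_t).$$
The sum over $k$ is thus at most $4S\ln2\le3S$. □

For $u>0$, let $\Pi_u$ clip each coordinate of a vector to the interval $[-u-1,u+1]$. All our lower bounds follow from the next theorem.

**Theorem 3.2.** *For each $k$, let $\mathbf g_k=(g_{k,j})_j$ be a centered vector that depends only on $\xi_k$ and satisfies $\|\mathbf g_k\|_1\le1$. Assume that $\sum_kg_{k,j}^2\le\Gamma$ for every coordinate $j$. Let $\hat{\mathbf s}$ be any function of $z_T$, let $u>0$, and set*
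$$\mathbf s=\sum_k\mathbf g_k,\qquad V=\sum_k\mathbb E\|\mathbf g_k\|^2,\qquad v=\mathbb E\|\Pi_u(\mathbf s-\hat{\mathbf s})\|^2.$$

*(i) If $J\ge\nu T$ and $\Delta\ge12TS$, then*
$$\sqrt{v\,\big(V+J(V+\Delta)\big)}\ \ge\ V-\frac{\Gamma v}{u^2}-\sqrt{K\Delta}-4(u+2)\Delta.\tag{4}$$

*(ii) If $J\ge\nu T$ and $\Delta\ge3\cdot16^P\,TS$, then (4) holds without its last term.*

*Proof.* We first prove (i).

*Step 1: stopping the likelihood ratios.* Let $\tau_k$ be the first $t$ with $\Lambda_{t,k}>2$, with $\tau_k=\infty$ if there is none. Set $M_{t,k}=\Lambda_{\min\{t,\tau_k\},k}$. This martingale has increments
$$M_{t,k}-M_{t-1,k}=a_{t,k}(R_{t,k}-1),\qquad a_{t,k}=\Lambda_{t-1,k}\,\mathbb 1\{\tau_k\ge t\}.$$
The coefficient $a_{t,k}$ is $\mathcal F_{t-1}$-measurable, and $0\le a_{t,k}\le\min\{2,M_{t-1,k}\}$.

Write $M_k=M_{T,k}$, $\Lambda_k=\Lambda_{T,k}$ and $\Delta_k=\mathbb E(M_k-1)^2$. Orthogonality of martingale increments and Proposition 3.1(iii) give
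$$\sum_k\Delta_k\le4\cdot3S\cdot T\le\Delta.\tag{5}$$
The variables $\Lambda_k$ and $M_k$ agree outside the event $\{\tau_k\le T\}$. By optional stopping, they have the same integral over that event. On it we have $M_k>2$, hence $M_k\le2(M_k-1)^2$. Therefore
$$\mathbb E|\Lambda_k-M_k|\le2\,\mathbb E\big[M_k\mathbb 1\{\tau_k\le T\}\big]\le4\Delta_k.\tag{6}$$

*Step 2: a vector with small second moment.* Let $\mathbf m=\sum_kM_k\mathbf g_k$. The vectors $\mathbf g_k$ are $\mathcal F_0$-measurable. Hence $\sum_kM_{t,k}\mathbf g_k$ is a martingale that starts at $\mathbf s$, and $\mathbb E\|\mathbf s\|^2=V$. By Proposition 3.1(ii),
$$\mathbb E\|\mathbf m\|^2\le V+\nu\sum_{t=1}^T\sum_k\mathbb E\big[M_{t-1,k}^2\|\mathbf g_k\|^2\big].$$
Since $\mathbb E[M_{t-1,k}\mid\mathcal F_0]=1$ and $\|\mathbf g_k\|\le1$,
$$\mathbb E\big[M_{t-1,k}^2\|\mathbf g_k\|^2\big]=\mathbb E\|\mathbf g_k\|^2+\mathbb E\big[(M_{t-1,k}-1)^2\|\mathbf g_k\|^2\big]\le\mathbb E\|\mathbf g_k\|^2+\Delta_k.$$
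Together with (5), this yields
$$\mathbb E\|\mathbf m\|^2\le V+J(V+\Delta).\tag{7}$$

*Step 3: this vector correlates with the error.* Let $\boldsymbol\delta=\mathbf s-\hat{\mathbf s}$. Under $\mathbb P_k$, the centered vector $\mathbf g_k$ is independent of $\boldsymbol\delta-\mathbf g_k$. Proposition 3.1(i) then gives
$$\mathbb E\big[\Lambda_k\langle\mathbf g_k,\Pi_u(\boldsymbol\delta-\mathbf g_k)\rangle\big]=0.$$
Clipping is nondecreasing in each coordinate. If $|\delta_j|\le u$, it changes neither $\delta_j$ nor $\delta_j-g_{k,j}$. Hence
$$\langle\mathbf g_k,\Pi_u(\boldsymbol\delta)-\Pi_u(\boldsymbol\delta-\mathbf g_k)\rangle\ \ge\ U_k:=\sum_jg_{k,j}^2\,\mathbb 1\{|\delta_j|\le u\},$$
where $0\le U_k\le1$. So the variable $Y_k=\langle\mathbf g_k,\Pi_u(\boldsymbol\delta)\rangle-U_k$ satisfies $\mathbb E[\Lambda_kY_k]\ge0$.

Since $|Y_k|\le u+2$, inequality (6) implies $\mathbb E[M_kY_k]\ge-4(u+2)\Delta_k$. We also have $\mathbb E[M_kU_k]\ge\mathbb EU_k-\sqrt{\Delta_k}$. Summing over $k$ and using (5), we obtain
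$$\mathbb E\langle\mathbf m,\Pi_u(\boldsymbol\delta)\rangle\ge\sum_k\mathbb EU_k-\sqrt{K\Delta}-4(u+2)\Delta.\tag{8}$$
By Markov's inequality,
$$\sum_k\mathbb EU_k\ge V-\Gamma\sum_j\mathbb P(|\delta_j|>u)\ge V-\frac{\Gamma v}{u^2}.$$
The left-hand side of (8) is at most $\sqrt{v\,\mathbb E\|\mathbf m\|^2}$. With (7), this proves (4).

For (ii), we do not stop the martingales: take $M_{t,k}=\Lambda_{t,k}$ and $a_{t,k}=\Lambda_{t-1,k}$. Since $1-p\ge4^{-p}$ for $p\le1/2$, we have $a_{t,k}\le(1-p)^{-T}\le4^P$. Thus $\sum_k\Delta_k\le16^P\cdot3ST\le\Delta$. Steps 2 and 3 apply as before, and now $\mathbb E[M_kY_k]\ge0$. □

**Remark 2.** If the states record all batches, then $\mathbb E\Lambda_k^2=(1-p)^{-T}$. The argument then gives an error bound that decays exponentially in $P$, as it must. Limited memory keeps most of the ratios near $1$. This is why the right-hand side of (7) grows essentially linearly with $T$ while $\Delta$ is small compared with $V$.

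## 4 Stochastic approach

### 4.1 The optimal error

Let $\mathcal R$ be the infimum of $\mathbb E\,\mathcal E(\boldsymbol\theta^{\rm out})$ over all stochastic methods with parameters $B$, $T$ and $S$. The expectation includes the draw of the dataset. All three parameters may vary with $K$.

**Theorem 4.1.** *Under Assumption 1, there is a constant $C_0$ such that the following statements hold as $K\to\infty$.*

*(i) Suppose that $B\le K/2$, $P\ge1$, $S\ge C_0\log K$ and*
$$PS\min\{S,16^P\}=o(K).\tag{9}$$
*Then*
$$\mathcal R=(1+o(1))\,\frac{\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma)}{2K(1+J_0)},\qquad J_0=\frac P{1-B/K}.$$

*(ii) Suppose that $B=1$, $P$ is a fixed positive integer, and $S\ge K+C_0\log K$. Then*
$$\mathcal R\le(1+o(1))\,e^{-P}\,\frac{\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma)}{2K}.$$

*Proof.* *Step 1: from optimization to estimation.* Choose a constant $c>0$ such that the centered vectors
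$$\mathbf g_k=c^{-1}\mathbf H^{-1/2}\nabla\ell(\boldsymbol\theta^\circ;\xi_k)$$
satisfy $\|\mathbf g_k\|_1\le1$. Then $V=K\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma)/c^2$, and we may take $\Gamma=K$. Given a method, define
$$\hat{\mathbf s}=-\frac Kc\mathbf H^{1/2}(\boldsymbol\theta^{\rm out}-\boldsymbol\theta^\circ),\qquad\boldsymbol\delta'=\frac Kc\mathbf H^{1/2}(\boldsymbol\theta^{\rm out}-\hat{\boldsymbol\theta}).$$
We have $\mathbf s-\hat{\mathbf s}-\boldsymbol\delta'=(K/c)\mathbf H^{1/2}\mathbf r$. By Lemma 2.1,
$$\mathbb E\|\mathbf s-\hat{\mathbf s}-\boldsymbol\delta'\|^2=O(1).\tag{10}$$

*Step 2: lower bound on the clipped error.* Fix $0<h\le1/2$ and $A>1$. Apply Lemma 2.3 and set
$$J=\frac{1+h}{1-h}\,\frac K{K-1}\,J_0,\qquad u=A\sqrt{\frac K{1+J}}.$$
We have $T'B'\le(1+h)TB$ and $K-B'\ge(1-h)(K-B)$. So this value of $J$ is admissible in Theorem 3.2 for the new method. It has order $P$, and (9) implies $u\to\infty$.

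We distinguish two cases.

- If $S\le16^P$, use Theorem 3.2(i) with $\Delta=36PS/h$. By (9), we have $\Delta=o(K)$ and $u\Delta=O(\sqrt{KPS^2})=o(K)$.
- If $S>16^P$, use Theorem 3.2(ii). The new method runs for at most $P+1/2$ epochs, so $\Delta=36\cdot16^PPS/h$ is admissible. By (9), we have $\Delta=o(K)$.

If $v\le V/(1+J)$, then $\Gamma v/u^2\le V/A^2$. In both cases, Theorem 3.2 then gives
$$\sqrt{v(1+J)(V+o(K))}\ge(1-A^{-2})V-o(K).$$
Since $V$ is a positive constant times $K$, we conclude that, whatever the value of $v$,
$$v\ge\big((1-A^{-2})^2-o(1)\big)\frac V{1+J}.\tag{11}$$
The map $\Pi_u$ is $1$-Lipschitz and $V/(1+J)\to\infty$. By (10), the bound (11) also holds for $\mathbb E\|\Pi_u(\boldsymbol\delta')\|^2$. These estimates are uniform over all methods.

*Step 3: back to the objective.* Let $\varrho=\|\Pi_u(\boldsymbol\delta')\|/\|\boldsymbol\delta'\|\in[0,1]$, with $\varrho=0$ if $\boldsymbol\delta'=\mathbf 0$. Put $\mathbf y=\varrho(\boldsymbol\theta^{\rm out}-\hat{\boldsymbol\theta})$. Then $\|\mathbf y\|=O(u/K)$ deterministically, and
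$$\mathbf y^\top\mathbf H\mathbf y=\frac{c^2}{K^2}\|\Pi_u(\boldsymbol\delta')\|^2.$$
By convexity, $\mathcal E(\boldsymbol\theta^{\rm out})\ge\mathcal E(\hat{\boldsymbol\theta}+\mathbf y)$. Using (3) and $\mathbb ED\to0$, we get
$$\begin{aligned}\mathbb E\,\mathcal E(\boldsymbol\theta^{\rm out})&\ge\frac{c^2}{2K^2}\Big(\mathbb E\|\Pi_u(\boldsymbol\delta')\|^2-o(u^2)\Big)\\&\ge\big((1-A^{-2})^2-o(1)\big)\frac{\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma)}{2K(1+J)}.\end{aligned}$$
Letting $K\to\infty$, and then $A\to\infty$ and $h\to0$, proves the lower bound in (i).

*Step 4: upper bounds.* Let $n_k$ be the number of batches that contain $k$. It is binomial, with mean $P$ and variance $P(1-p)$. We use outputs of the form
$$\boldsymbol\theta^{\rm out}=\boldsymbol\theta^\circ-\frac1K\mathbf H^{-1}\sum_kc_k\nabla\ell(\boldsymbol\theta^\circ;\xi_k).\tag{12}$$

For (i), take $c_k=n_k/(P+1-p)$. This needs only the running sum of the sampled gradients at $\boldsymbol\theta^\circ$. A direct computation gives
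$$\epsilon:=\mathbb E(1-c_k)^2=\frac{1-p}{P+1-p}=\frac1{1+J_0}.$$
For (ii), take $c_k=\mathbb 1\{n_k\ge1\}$. This needs a running sum and one flag per example. Here $\epsilon=(1-1/K)^{PK}\to e^{-P}$.

In both cases $K\epsilon\to\infty$ and $\mathbb E(1-c_k)^4=O(\epsilon^2)$. In case (i), the latter bound follows from $\mathbb E(n_k-P)^4=O(P^2)$.

Round each gradient to a grid of mesh $1/K$ before adding it. Since $P\le K$ for large $K$, the sum fits in $C_0\log K$ bits. Since $\sum_kc_k\le K$, rounding changes (12) by $O(1/K)$. By Lemma 2.1,
$$\boldsymbol\theta^{\rm out}-\hat{\boldsymbol\theta}=\mathbf y_0+O(1/K)\ \text{ in }L^4,\qquad\mathbf y_0=\frac1K\mathbf H^{-1}\sum_k(1-c_k)\nabla\ell(\boldsymbol\theta^\circ;\xi_k).$$
Given the weights $c_k$, the terms of $\mathbf y_0$ are independent and centered, and the gradients are bounded. Therefore
$$\mathbb E\,\mathbf y_0^\top\mathbf H\mathbf y_0=\frac\epsilon K\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma),\qquad\mathbb E\|\mathbf y_0\|^4=O(K^{-4})\,\mathbb E\Big(\sum_k(1-c_k)^2\Big)^2=O\Big(\frac{\epsilon^2}{K^2}\Big).$$
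Since $1/K=o(\sqrt{\epsilon/K})$, inequality (3) and Hölder's inequality give
$$\mathbb E\,\mathcal E(\boldsymbol\theta^{\rm out})=(1+o(1))\,\epsilon\,\frac{\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma)}{2K}.$$
This proves both upper bounds. □

**Remark 3.** For $N$ single draws, the value in (i) is $\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma)/(2(K+N))$. When $N/K\to\infty$, this is the Polyak-Juditsky error for $N$ fresh samples. In the range (9), a method therefore gains nothing, to leading order, from the fact that the same $K$ examples keep recurring. The matching methods (12) use $\boldsymbol\theta^\circ$ and $\mathbf H$. Their role is to show that the lower bound, which allows this knowledge, is sharp.

The expected error at $\boldsymbol\theta^\circ$ has order $1/K$. A linear rate started from this point would give an error $C\kappa^P/K$. The next result states what such a rate costs.

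**Corollary 4.2.** *Let Assumption 1 hold, with $B=1$ and memory $S_K$. Suppose that there are $C>0$ and $\kappa\in(0,1)$ such that, for each positive integer $P$, we have $\mathcal R\le C\kappa^P/K$ for all large $K$. Then $\liminf_{K\to\infty}S_K/K>0$.*

*Proof.* Suppose that $S_K=o(K)$ along a subsequence. We may increase $S_K$ so that $S_K\ge C_0\log K$. Then (9) holds for each fixed $P$. Theorem 4.1 gives $\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma)\le2C(1+P)\kappa^P$ for all $P$, which is impossible. □

### 4.2 A non-asymptotic bound for the Weston-Watkins SVM

The next theorem does not use Assumption 1. It allows the squared hinge loss, unpenalized offsets and non-convex penalties, all of which appear in [7].

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Consider (1)-(2) with $Q\ge2$ and $1\le n\le K$. Let $\rho$ be the squared hinge or logistic loss, and let $f$ be any differentiable penalty that does not depend on the data. For every stochastic method with $PS\le K/7200$, there is a dataset with unit-norm features on which*
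$$\mathbb E\|\nabla\Phi(\boldsymbol\theta^{\rm out})\|^2\ge c\,\min\Big\{\frac1{KP},\ \frac n{(PS)^2}\Big\}.$$
*In particular, the left-hand side is at least $c/K^2$.*

*Proof.* Let the features $\mathbf x_k$ run cyclically through the canonical basis $\mathbf e_1,\dots,\mathbf e_n$. Draw the labels independently and uniformly from $\{1,2\}$. Set $\mathbf g_k=\mathbf x_k$ for label $1$ and $\mathbf g_k=-\mathbf x_k$ for label $2$. Then $V=K$, and we may take $\Gamma=2K/n$.

Fix $\boldsymbol\theta$ and $j$, and write $o_q=w_{q,j}+b_q$. An example with feature vector $\mathbf e_j$ contributes to the data term of $K\,\partial\Phi/\partial w_{1,j}$ the amount
$$d_1=\sum_{q\ne1}\rho'(o_1-o_q)\qquad\text{or}\qquad d_2=-\rho'(o_2-o_1),$$
according to its label. The other examples contribute nothing.

Both losses satisfy $\rho'\le0$ and $\rho'(o)+\rho'(-o)\le-1$ for all $o\in\mathbb R$. Hence $d_2-d_1\ge1$. The partial derivative is thus an affine function of the coordinate $s_j$ of $\mathbf s=\sum_k\mathbf g_k$, with slope at least $1/(2K)$ in absolute value. Its root $\hat s_j(\boldsymbol\theta)$ does not depend on the labels. Therefore
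$$\|\nabla\Phi(\boldsymbol\theta)\|\ge\frac1{2K}\|\mathbf s-\hat{\mathbf s}(\boldsymbol\theta)\|.\tag{13}$$

Apply Lemma 2.3 with $h=1/2$. Then apply Theorem 3.2(i) to $\hat{\mathbf s}(\boldsymbol\theta^{\rm out})$, with
$$J=6P,\qquad\Delta=72PS\le\frac K{100},\qquad u=\frac K{16\Delta}.$$
This yields
$$\sqrt{8PKv}\ge0.57K-\frac{2Kv}{nu^2}.$$
If $v<nu^2/30$, the right-hand side exceeds $K/2$, so $v\ge K/(32P)$. Hence
$$v\ge\min\Big\{\frac K{32P},\ \frac{nu^2}{30}\Big\}.$$
By (13), the expected squared gradient norm is at least $v/(4K^2)$. This proves the bound on average over the labels, and hence for some choice of labels. □

## 5 Incremental MM approach

We now turn to a fixed partition $\mathbb K_1,\dots,\mathbb K_m$ of $\mathbb K$. Write $\Phi=\sum_{i=1}^m\Phi_i$, where $\Phi_i=K^{-1}\sum_{k\in\mathbb K_i}\ell(\cdot;\xi_k)$. Algorithm 1 is the incremental scaled gradient scheme of [7]. We add error terms $\boldsymbol\varepsilon_{t,i}$ to account for rounding, so that its memory can also be measured in bits.

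> **Algorithm 1** Incremental scaled gradient scheme with rounding
>
> Set $\boldsymbol\theta^{(0)}=\mathbf 0$. For $t=0,1,\dots$:
>
> 1. Set $\boldsymbol\omega^{(t,0)}=\boldsymbol\theta^{(t)}$ and $\gamma_t=\alpha_1/(\alpha_2+t)$. Choose a symmetric positive definite matrix $\mathbf A_t$.
> 2. For $i=1,\dots,m$, set $\boldsymbol\omega^{(t,i)}=\boldsymbol\omega^{(t,i-1)}-\gamma_t\mathbf A_t^{-1}\nabla\Phi_i(\boldsymbol\omega^{(t,i-1)})+\boldsymbol\varepsilon_{t,i}$.
> 3. Set $\boldsymbol\theta^{(t+1)}=\boldsymbol\omega^{(t,m)}$.

### 5.1 Convergence results

**Theorem 5.1.** *Let Assumption 1 hold, and fix $m\ge1$, $\chi\ge1$ and $a>2$. Suppose that:*

*(i) the partition is chosen independently of the data;*

*(ii) the eigenvalues of every $\mathbf A_t$ lie in $[1/\chi,\chi]$;*

*(iii) $\|\boldsymbol\varepsilon_{t,i}\|\le\gamma_t^2/\sqrt K$ for all $t$ and $i$.*

*Then there are $\alpha_1$, $\alpha_2$ and $C$, independent of $K$, such that for every integer $P\ge1$,*
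$$\mathbb E\,\mathcal E(\boldsymbol\theta^{(P)})\le C\Big(\frac1{KP^2}+\frac1{P^a}\Big).$$

*Proof.* The constants $C_1,C_2,C_3$ below depend only on $\mu,\beta,\chi,m$. Fix an epoch $t$. Write $\gamma=\gamma_t$ and $\mathbf d=\nabla\Phi(\boldsymbol\theta^{(t)})$, and set
$$\sigma=K^{-1/2}+\sum_i\|\nabla\Phi_i(\hat{\boldsymbol\theta})\|.$$
The gradient $\nabla\Phi_i$ is Lipschitz with constant $\beta|\mathbb K_i|/K$, and these constants sum to $\beta$. By strong convexity, $\|\boldsymbol\theta^{(t)}-\hat{\boldsymbol\theta}\|\le\|\mathbf d\|/\mu$. So $X=\max_i\|\boldsymbol\omega^{(t,i)}-\boldsymbol\theta^{(t)}\|$ satisfies
$$X\le\gamma\chi\Big(\sigma+\frac\beta\mu\|\mathbf d\|+\beta X\Big)+m\gamma^2\sigma.$$
If $\gamma\le\min\{1,1/(2\chi\beta)\}$, this gives $X\le C_1\gamma(\sigma+\|\mathbf d\|)$. Consequently,
$$\boldsymbol\theta^{(t+1)}=\boldsymbol\theta^{(t)}-\gamma\mathbf A_t^{-1}(\mathbf d+\mathbf d'),\qquad\|\mathbf d'\|\le\beta X+\chi m\gamma\sigma\le C_2\gamma(\sigma+\|\mathbf d\|).$$
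Let $\mathcal E_t=\mathcal E(\boldsymbol\theta^{(t)})$. Since $\gamma\beta\chi\le1$, the descent lemma yields
$$\begin{aligned}\mathcal E_{t+1}&\le\mathcal E_t-\gamma\,\mathbf d^\top\mathbf A_t^{-1}(\mathbf d+\mathbf d')+\frac\gamma2(\mathbf d+\mathbf d')^\top\mathbf A_t^{-1}(\mathbf d+\mathbf d')\\&\le\mathcal E_t-\frac\gamma{2\chi}\|\mathbf d\|^2+\frac{\gamma\chi}2\|\mathbf d'\|^2.\end{aligned}$$
We also have $\|\mathbf d\|^2\ge2\mu\mathcal E_t$. Hence there is $\bar\gamma>0$, depending only on $\mu,\beta,\chi,m$, such that $\gamma\le\bar\gamma$ implies
$$\mathcal E_{t+1}\le\Big(1-\frac{\gamma\mu}{2\chi}\Big)\mathcal E_t+C_3\gamma^3\sigma^2.$$

Take $\alpha_1=2a\chi/\mu$ and $\alpha_2=\max\{a,\alpha_1/\bar\gamma\}$. With $j=\alpha_2+t$, the contraction factor is $1-a/j\le(j/(j+1))^a$. Multiply the recursion by $(j+1)^a$ and sum over $t$. Since $a>2$, we obtain
$$\mathcal E_P=O\big(\mathcal E_0P^{-a}+\sigma^2P^{-2}\big).\tag{14}$$
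Finally, $\mathcal E_0\le G^2/(2\mu)$, and
$$\sigma\le K^{-1/2}+\sum_i\|\nabla\Phi_i(\boldsymbol\theta^\circ)\|+\beta\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ\|.$$
By (i), we have $\mathbb E\|\nabla\Phi_i(\boldsymbol\theta^\circ)\|^2=|\mathbb K_i|\operatorname{tr}\boldsymbol\Sigma/K^2$. Lemma 2.1 then gives $\mathbb E\sigma^2=O(1/K)$, which completes the proof. □

**Remark 4.** We check the memory of Algorithm 1 and the choice of metric.

- The quantity $\sigma$ is bounded deterministically. By (14), so are the iterates. Condition (iii) can therefore be met during $P$ epochs with $O(\log(KP))$ bits.
- In the setting of Remark 1, the half-quadratic MM matrix of [7] becomes $\mathbf L^\top\mathbf L/(4K)+\mathbf R(\boldsymbol\theta^{(t)})$. The first term is an average of bounded positive semidefinite matrices. The second is diagonal, with entries in $[\eta,\eta+\lambda/\delta]$. So condition (ii) holds with $\chi$ independent of $K$, even after rounding.
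- The first term of this matrix is accumulated in one warm-up epoch and stored in $O(\log K)$ bits.

**Corollary 5.2.** *Let Assumption 1 hold, and let $P=\lceil K^\tau\rceil$ with $0<\tau<1$. Under the conditions of Theorem 5.1 with $a=2+1/\tau$, Algorithm 1 has expected error $O(1/(KP^2))$. It uses $O(\log K)$ bits if $\mathbf A_t$ is the identity or the MM matrix of Remark 4. Every stochastic method with $o(\sqrt{K/P})$ bits and $P$ epochs has expected error $\Omega(1/(KP))$.*

*Proof.* We have $P^{-a}\le1/(KP^2)$, so the first two claims follow from Theorem 5.1 and Remark 4. For the last one, increase $S$ to $C_0\log K$ if necessary. Then (9) holds and Theorem 4.1 applies. □

### 5.2 Accumulated gradients

The gap is larger if the block gradients are accumulated before each update. The same elementary construction, combined with coupon collecting as in [22], shows that the order $K/S$ of the epoch range in Theorem 4.3 is optimal up to logarithmic factors.

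**Proposition 5.3.** *Suppose that condition 2 of Assumption 1 holds, with $d$ fixed. The following statements hold for every dataset.*

*(i) For every partition and every $0<\epsilon<1/2$, there is an incremental method with $O(\log(K/\epsilon))$ bits that reaches error $\epsilon$ in $O(\log(1/\epsilon))$ epochs.*

*(ii) There is a constant $C$ such that, for $C\log K\le S\le K$, some stochastic method with $B=1$ and memory $S$ reaches expected error $O(K^{-3})$ in $O((K/S)\log^2K)$ epochs.*

*Proof.* (i) Accumulate $\nabla\Phi(\boldsymbol\theta)$ during one epoch. Then take the MM step $\boldsymbol\theta\leftarrow\boldsymbol\theta-\nabla\Phi(\boldsymbol\theta)/\beta$. If rounding perturbs each step by at most $\epsilon_0$, then, starting from $\mathbf 0$,
$$\|\boldsymbol\theta^{(t)}-\hat{\boldsymbol\theta}\|\le(1-\mu/\beta)^t\,G/\mu+\beta\epsilon_0/\mu.$$
Take $\epsilon_0$ to be a small multiple of $\sqrt\epsilon$. All stored vectors are bounded, and there are at most $K+1$ roundings per epoch. This gives the stated memory and number of epochs.

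(ii) Simulate (i) with $\epsilon=K^{-3}$. Split $\mathbb K$ into $O(K/S)$ groups of at most $S/2$ indices. To compute one gradient, treat the groups in turn and allot $\lceil5K\ln K\rceil$ draws to each. Keep one flag for each member of the current group, and add the gradient of that member on its first appearance only.

A given index is missed with probability at most $K^{-5}$. Over the $O(\log K)$ gradients, some index is missed with probability $O(K^{-3})$. In that event, output $\mathbf 0$, whose error is bounded. □

## 6 Conclusions

For smooth strongly convex losses and i.i.d. data, we determined the best error attainable from independent mini-batches in the memory range (9). It is the error of plain gradient averaging, with the same constant. Linear convergence from independent single draws, in the sense of Corollary 4.2, needs memory proportional to the number of examples. A fixed partition avoids this cost, because the schedule itself ensures that each example is counted once. This gives the choice made in [7] a justification that does not depend on hardware or on a particular competing algorithm.

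The lower bounds do not apply to random reshuffling, which also visits each example once per epoch. One intermediate regime remains open. In fixed dimension, when $PS=o(K)$ but (9) fails, Theorem 4.3 gives a polynomial lower bound that can be smaller than $1/(KP)$. We expect the formula of Theorem 4.1 to hold there too, but we have not proved it.

## Appendix: Proof of Lemma 2.1

Both $\nabla\Phi(\boldsymbol\theta^\circ)$ and $\nabla^2\Phi(\boldsymbol\theta^\circ)-\mathbf H$ are averages of $K$ independent, centered and bounded terms. By Hoeffding's inequality, applied to each entry, their $L^8$ norms are $O(K^{-1/2})$. Strong convexity gives $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ\|\le\|\nabla\Phi(\boldsymbol\theta^\circ)\|/\mu$. Hence $\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ$ and
$$D'=\|\nabla^2\Phi(\boldsymbol\theta^\circ)-\mathbf H\|+\beta'\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ\|$$
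are also $O(K^{-1/2})$ in $L^8$.

On the segment from $\boldsymbol\theta^\circ$ to $\hat{\boldsymbol\theta}$, the Hessian of $\Phi$ is within $D'$ of $\mathbf H$. In particular, $D\le D'$. Let $\bar{\mathbf H}$ be the average of the Hessian over this segment. Since $\nabla\Phi(\boldsymbol\theta^\circ)=-\bar{\mathbf H}(\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ)$, we have
$$\mathbf r=\mathbf H^{-1}(\mathbf H-\bar{\mathbf H})(\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ).$$
Thus $\|\mathbf r\|\le D'\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ\|/\mu$, which is $O(K^{-1})$ in $L^4$ by the Cauchy-Schwarz inequality.

Finally, on the segment from $\hat{\boldsymbol\theta}$ to $\hat{\boldsymbol\theta}+\mathbf y$, the Hessian of $\Phi$ is within $D+\beta'\|\mathbf y\|$ of $\mathbf H$. Since $\nabla\Phi(\hat{\boldsymbol\theta})=\mathbf 0$, Taylor's formula gives (3). □
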